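\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand\bx{\mathbf x}
\newcommand\bz{\mathbf z}
\newcommand\bu{\mathbf u}
\newcommand\bv{\mathbf v}
\newcommand\bw{\mathbf w}
\newcommand\ba{\mathbf a}
\newcommand\be{\mathbf e}
\newcommand\wF{\widehat F}
\newcommand\wW{\widehat W}
\newcommand\wpi{\widehat\pi}
\newcommand\wmu{\widehat\mu}
\newcommand\wth{\widehat\theta}
\newcommand\real{\mathbb R}
\newcommand\esp{\mathbb E}
\newcommand\prob{\mathbb P}
\newcommand\ind{\mathbb I}
\newcommand\tr{^{\top}}
\newcommand\ROC{\mathrm{ROC}}
\newcommand\AUC{\mathrm{AUC}}
\newcommand\wROC{\widehat{\mathrm{ROC}}}
\newcommand\wAUC{\widehat{\mathrm{AUC}}}
\newcommand\ipw{\mathrm{ipw}}
\newcommand\kernel{\mathrm{ker}}
\newcommand\conv{\mathrm{conv}}
\newcommand\noi{\medskip\noindent}
\newcommand\fin{\hfill$\square$}

\begin{document}

\title{ROC curve estimators with missing biomarkers: consistency without strict positivity and the sharp rate exponent under a logistic propensity}
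\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the three ROC curve estimators that Bianco, Boente, Gonz\'alez--Manteiga and P\'erez--Gonz\'alez proposed for biomarkers missing at random. We prove that all three are uniformly strongly consistent under weaker conditions than theirs. For the two estimators based on inverse probability weighting, we then find the exact worst--case rate exponent when the markers are continuous and a correctly specified logistic propensity $\pi$ with $d$ covariates is fitted by maximum likelihood. Let $\kappa=\max(1,\lfloor d/2\rfloor)$ and suppose that $\esp\{\pi(1-\pi)\}^{-s}<\infty$. If $s>\kappa-1$, the integrated error is almost surely $O(n^{-\min\{1/2,\,1-\kappa/(1+s)\}})$, up to logarithmic factors and a bandwidth term. No further tail condition on the covariates is needed, and the bound holds for the uniform error when the curve is Lipschitz. The exponent cannot be improved, and for $0<s<\kappa-1$ the estimators may be inconsistent. For a continuous curve, a second moment of the covariates gives consistency in every dimension with no overlap condition, and no moment of lower order does so.
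\end{abstract}

\section{Introduction}

A diagnostic test based on a continuous marker declares a subject diseased when the marker exceeds a cut--off. The Receiver Operating Characteristic (ROC) curve records how the two classification errors change with the cut--off. If $F_D$ and $F_H$ are the distribution functions of the marker among diseased and healthy subjects, the curve and the area under it are
$$\ROC(p)=1-F_D\left(F_H^{-1}(1-p)\right),\quad 0<p<1,\qquad \AUC=\int_0^1\ROC(p)\,dp\,.$$

In many studies the marker is not recorded for every subject, although some covariates are. For this situation, Long \textsl{et al.} (2011) gave doubly robust estimators of the area, and Li and Ning (2015) estimated covariate--specific time--dependent curves. Bianco \textsl{et al.} (2022) introduced three estimators of the marginal curve: an inverse probability weighted one, a kernel smoothed version of it, and one based on a convolution. Their Theorem 3.1 establishes uniform strong consistency of the first and the third. For the weighted estimator, it asks that the propensity be bounded away from zero and be estimated uniformly over the whole support of the covariates. Their Theorem 3.2 gives pointwise weak consistency of the smoothed estimator under further conditions. Neither theorem provides a rate. The hypotheses on the propensity also exclude a logistic model with normal covariates, which is the design of their own simulations.

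Propensities that approach zero have been studied mainly for the estimation of means. Khan and Tamer (2010) showed that the root--$n$ rate may then be lost. Ma and Wang (2020) obtained limit laws for weighted means when the propensity has a regularly varying tail. They allow an estimated logistic propensity, for which they verify their conditions when the covariates have an exponential moment, and in that case estimation does not slow down the convergence. Dorn (2025) treats thresholded, cross--fitted doubly robust estimators under rate conditions on the nuisance functions. In another direction, Chardon \textsl{et al.} (2026) proved that, over arbitrary designs with at least three parameters, the logistic log--likelihood ratio can be of order $\log n$. These results do not determine how ordinary maximum likelihood weights behave for a general covariate distribution.

In this paper, we answer that question for the estimators of Bianco \textsl{et al.} (2022), without modifying them. We first give a consistency theorem that contains both of their theorems. Our main results, Theorems 3.2 and 3.3, concern a correctly specified logistic propensity with $d$ covariates, fitted by maximum likelihood. When $\esp\{\pi(1-\pi)\}^{-s}<\infty$, the worst--case rate exponent of the integrated error of the two weighted estimators is
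$$\min\left\{\frac12\,,\;1-\frac{\max(1,\lfloor d/2\rfloor)}{1+s}\right\},$$
provided that this number is positive and the bandwidth is small enough. When it is negative, the estimators may be inconsistent. The true propensity always gives at least the exponent $\min\{1/2,s/(1+s)\}$. Hence, estimating the propensity can cost a power of $n$ in the worst case as soon as there are four covariates.

Section 2 recalls the estimators and Section 3 states the results. Section 4 discusses some examples and the cases that remain open. All proofs are in the Appendix.

\section{The estimators}

For $i=D,H$, let $(y_{i,j},\bx_{i,j},\delta_{i,j})$, $1\le j\le n_i$, be the first terms of a sequence of independent copies of $(y_i,\bx_i,\delta_i)$. The two sequences are independent. The covariate $\bx_i\in\real^{d_i}$ is always available, while $y_i\sim F_i$ is available only if $\delta_i=1$. Throughout the paper, $F_D$ and $F_H$ are continuous and the markers are missing at random, that is,
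$$\prob(\delta_i=1\mid y_i,\bx_i)=\pi_i(\bx_i)\,.$$
Limits are taken as $n=\min(n_D,n_H)\to\infty$, with no restriction on $n_D/n_H$.

\subsection{The weighted estimators}

Given a positive estimator $\wpi_i$ of $\pi_i$, define
$$\wW_{i,j}=\frac{\delta_{i,j}}{\wpi_i(\bx_{i,j})}\,,\qquad \tau_{i,j}=\frac{\wW_{i,j}}{\sum_{l}\wW_{i,l}}\,,\qquad \wF_{i,\ipw}(t)=\sum_{j=1}^{n_i}\tau_{i,j}\,\ind(y_{i,j}\le t)\,.$$
The inverse probability weighted estimator and its smoothed version, which goes back to Pulit (2016) for complete data, are
\begin{align*}
\wROC_{\ipw}(p)&=1-\wF_{D,\ipw}\left(\wF_{H,\ipw}^{-1}(1-p)\right),\\
\wROC_{\kernel}(p)&=\sum_{j=1}^{n_D}\tau_{D,j}\,\mathcal K\left(\frac{p-1+\wF_{H,\ipw}(y_{D,j})}{h(p)}\right).
\end{align*}
Here $\mathcal K$ is the distribution function of any density $K$ supported on $[-1,1]$. The non--random bandwidth $h(p)>0$ may depend on the sample sizes and, measurably, on $p$. To treat the estimators together, we put $\bar h=\sup_p h(p)$ for $\wROC_{\kernel}$ and $\bar h=0$ for the unsmoothed estimators. We also write $\wAUC=\int_0^1\wROC(p)\,dp$.

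\subsection{The convolution--based estimator}

Suppose that
\begin{equation}\label{reg}
y_i=\mu_i(\bx_i)+\epsilon_i\,,\qquad \epsilon_i\mbox{ independent of }\bx_i\,,\qquad \prob(\delta_i=1)>0\,.
\end{equation}
Given an estimator $\wmu_i$ of $\mu_i$, let
$$\wF_{i,\conv}(t)=\frac{1}{n_i\sum_j\delta_{i,j}}\sum_{j,l}\delta_{i,j}\,\ind\left\{\wmu_i(\bx_{i,l})+y_{i,j}-\wmu_i(\bx_{i,j})\le t\right\}.$$
The third estimator is $\wROC_{\conv}(p)=1-\wF_{D,\conv}(\wF_{H,\conv}^{-1}(1-p))$.

\section{Consistency results}

We start with arbitrary estimators of $\pi_i$ and $\mu_i$. Conditions that involve $i$ are required for both populations.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $\pi_i(\bx_i)>0$ almost surely.
\item\label{A2} Almost surely,
$$\frac1{n_i}\sum_j\delta_{i,j}\min\{1,|\wpi_i(\bx_{i,j})-\pi_i(\bx_{i,j})|\}\to0\qquad\mbox{and}\qquad\limsup\frac1{n_i}\sum_j\wW_{i,j}\le1\,.$$
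\item\label{A3} Almost surely, $n_i^{-1}\sum_j\min\{1,|\wmu_i(\bx_{i,j})-\mu_i(\bx_{i,j})|\}\to0$.
\item\label{A4} $\ROC$ is continuous on $(0,1)$, with $\ROC(0+)=0$ and $\ROC(1-)=1$.
\end{enumerate}

Strict positivity and uniform strong consistency of $\wpi_i$, which are conditions C1 and C2 of Bianco \textsl{et al.} (2022), imply \ref{A1} and \ref{A2}. Their C3, uniform strong consistency of $\wmu_i$ on compact sets, implies \ref{A3}. Their C4 and C5, a positive density for $F_H$ and a bounded one for $F_D$, imply \ref{A4}.

We measure the quality of the weights by
$$\Delta_i=\frac1{n_i}\sum_{j=1}^{n_i}\left|\wW_{i,j}-W_{i,j}\right|,\qquad\mbox{where}\quad W_{i,j}=\frac{\delta_{i,j}}{\pi_i(\bx_{i,j})}\,.$$

\noi\textbf{Proposition 3.1.} {\slshape The following statements hold almost surely.
\begin{itemize}
\item[a)] Under \ref{A1}, $\|\wF_{i,\ipw}-F_i\|_\infty\le2\Delta_i+o(1)$. If $\esp\,\pi_i(\bx_i)^{-s}<\infty$ for some $s>0$, the remainder is $O\{(\log n_i/n_i)^{\min\{1/2,\,s/(1+s)\}}\}$.
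\item[b)] Under \ref{A1} and \ref{A2}, $\Delta_i\to0$.
\item[c)] Under \eqref{reg} and \ref{A3}, $\|\wF_{i,\conv}-F_i\|_\infty\to0$.
\end{itemize}}

\noi\textbf{Theorem 3.1.} {\slshape Assume \ref{A4}. Then $\sup_{0<p<1}|\wROC(p)-\ROC(p)|\to0$ almost surely
\begin{itemize}
\item[a)] for $\wROC_{\ipw}$ and $\wROC_{\kernel}$, if \ref{A1} and \ref{A2} hold and $\bar h\to0$;
\item[b)] for $\wROC_{\conv}$, if \eqref{reg} and \ref{A3} hold.
\end{itemize}}

For the smoothed estimator, the convergence is thus uniform and almost sure. It needs no parametric propensity, no smoothness of the kernel, no balance between the samples and no lower bound on the bandwidth.

The delicate requirement is the second half of \ref{A2}, since a single fitted propensity of order $1/n$ can violate it. We now determine when this can happen in the logistic model. Let $\Lambda(t)=1/(1+e^{-t})$, $\bz=(1,\bx\tr)\tr$, and
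$$d=\max(d_D,d_H)\,,\qquad \kappa=\max\left(1,\lfloor d/2\rfloor\right).$$

\begin{enumerate}[label=\textbf{A\arabic*}]
\setcounter{enumi}{4}
\item\label{A5} $\pi_i(\bx)=\Lambda(\theta_i\tr\bz)$, the law of $\bx_i$ is not concentrated on an affine hyperplane, and $\wpi_i(\bx)=\Lambda(\wth_i\tr\bz)$, where $\wth_i$ is the maximum likelihood estimator.
\item\label{A6} $\esp\left[\pi_i(\bx_i)\{1-\pi_i(\bx_i)\}\right]^{-s}<\infty$ for a given $s>0$.
\item\label{A7} $\esp\|\bx_i\|^r<\infty$ for a given $0<r\le2$.
\end{enumerate}

Conditions \ref{A6} and \ref{A7} are alternatives. The first restricts only the true linear predictor, so the covariates may have arbitrary tails in the other directions. Lemma A.3 shows that, under \ref{A5}, $\wth_i$ exists almost surely for all large $n_i$. We set $\wth_i=0$ when it does not exist.

\noi\textbf{Proposition 3.2.} {\slshape Assume \ref{A5} and either \ref{A6} or \ref{A7}. Put $\alpha=s/(1+s)$ in the first case and $\alpha=r/2$ in the second. Then, for some constant $C$, almost surely,
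$$\Delta_i=O\left(n_i^{-\min\{1/2,\;1-\kappa(1-\alpha)\}}(\log n_i)^C\right).$$}

Since $F_D$ is continuous, $\ROC$ agrees on $(0,1)$ with the distribution function of $1-F_H(y_D)$. We extend it to $\real$ in this way and denote its modulus of continuity by $\Omega(t)=\sup_p\{\ROC(p+t)-\ROC(p)\}$. Condition \ref{A4} says that $\Omega(t)\to0$ as $t\to0$.

\noi\textbf{Theorem 3.2.} {\slshape Assume \ref{A5} and let $\wROC$ be $\wROC_{\ipw}$ or $\wROC_{\kernel}$.
\begin{itemize}
\item[a)] Suppose that \ref{A6} holds with $s>\kappa-1$, and let
\begin{equation}\label{rho}
\rho=\min\left\{\frac12\,,\;1-\frac{\kappa}{1+s}\right\}.
\end{equation}
There is a constant $C$ such that, with $\varepsilon_n=n^{-\rho}(\log n)^C$, almost surely for all large $n$,
\begin{equation}\label{rates}
\int_0^1|\wROC-\ROC|\le\varepsilon_n+2\bar h\,,\qquad \sup_{(0,1)}|\wROC-\ROC|\le\varepsilon_n+\Omega(\varepsilon_n+\bar h)\,.
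\end{equation}
\item[b)] Suppose that \ref{A7} holds with $r>2-2/\kappa$ and that $\esp\,\pi_i(\bx_i)^{-s}<\infty$ for some $s>0$. Then \eqref{rates} holds with $\rho$ replaced by $\min\{1/2,\,s/(1+s),\,1-\kappa(1-r/2)\}$.
\item[c)] Suppose that \ref{A4} holds and $\bar h\to0$. If \ref{A6} holds with $s>\kappa-1$, or \ref{A7} holds with $r>2-2/\kappa$, then $\sup_{(0,1)}|\wROC-\ROC|\to0$ almost surely.
\end{itemize}}

The next result shows that the dependence on the dimension is real. Each of its examples is one fixed distribution. In them, $n_D=n_H=n$, $d_D=d_H=d$, and both markers are standard normal and independent of the covariates and indicators, so that $\ROC(p)=p$. Note that $|\wAUC-\AUC|$ is a lower bound for both errors in \eqref{rates}.

\noi\textbf{Theorem 3.3.} {\slshape Let $d\ge1$ and $s>0$, let $\rho$ be given by \eqref{rho}, and let $\wROC$ be $\wROC_{\ipw}$ or $\wROC_{\kernel}$, with $\bar h\to0$.
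\begin{itemize}
\item[a)] There is a model satisfying \ref{A4} to \ref{A6}, and \ref{A7} for every $r<2s/(s+5)$, in which, for some $c>0$ and every $\varepsilon>0$,
$$\limsup_{n\to\infty}\;\prob\left(|\wAUC-\AUC|\ge c\,\min\{1,n^{-\rho-\varepsilon}\}\right)>0\,.$$
Hence the exponent \eqref{rho} cannot be increased and, if $s<\kappa-1$, $\wAUC$ does not converge to $\AUC$ in probability.
\item[b)] If $s<\kappa-2$, there is a model satisfying the same conditions, and also $\pi_i\ge\Lambda(-1)$ on the support of $\bx_i$, in which $\wAUC$ does not converge to $\AUC$ in probability.
\end{itemize}}

By part b), when $d\ge6$, strict positivity and a correctly specified logistic model do not guarantee consistency. In particular, the factor $1-\pi_i$ cannot be removed from \ref{A6}. Taking $s$ and then $d$ large in the same part, we see that no moment of order $r<2$ suffices in all dimensions, whereas $r=2$ does by Theorem 3.2c).

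\section{Examples and remaining cases}

The missing data simulations of Bianco \textsl{et al.} (2022) use normal markers, normal covariates and logistic propensities. These propensities have infimum zero. Moreover, the bandwidth of Pulit (2016) has $\bar h=O(n^{-1/2})$, while their theorem for $\wROC_{\kernel}$ requires $n_Dh^2\to\infty$. On the other hand, \ref{A6} holds in these designs for every $s$. With the logistic maximum likelihood fit, Theorem 3.2 therefore gives uniform strong consistency of both weighted estimators, and an integrated error of order $n^{-1/2}$ up to a logarithmic factor.

For general covariates under \ref{A5} and \ref{A6}, the thresholds of Theorem 3.2 are as follows. By Theorem 3.3, none of them can be lowered.
\begin{center}
\begin{tabular}{l|cccc}
\hline
Number of covariates & 1--3 & 4--5 & 6--7 & 8--9\\
\hline
Consistency & $s>0$ & $s>1$ & $s>2$ & $s>3$\\
Rate exponent $1/2$ & $s\ge1$ & $s\ge3$ & $s\ge5$ & $s\ge7$\\
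\hline
\end{tabular}
\end{center}
We do not decide whether consistency holds at $s=\kappa-1$, and we have not optimized the logarithmic factors. For a fixed $d\ge4$, our results only place the critical order in \ref{A7} between $2(\kappa-1)/(\kappa+4)$ and $2(\kappa-1)/\kappa$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

When only one population is involved, we drop its index and write $n$ and $d$ for its sample size and dimension. This is harmless because $\kappa$ is non--decreasing in $d$. The positive constants $c$ and $C$ may depend on the model and may change from line to line. We put $L=\log n$ and take $n$ large.

\noi\textsc{Proof of Proposition 3.1.} a) Let $\widetilde F(t)=n^{-1}\sum_jW_j\ind(y_j\le t)$ and $\overline W=n^{-1}\sum_jW_j$. Their expectations are $F(t)$ and $1$. The strong law and monotonicity give $\|\widetilde F-F\|_\infty\to0$ and $\overline W\to1$. The first claim now follows from the identity
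$$\wF_{\ipw}(t)-\frac{\widetilde F(t)}{\overline W}=\frac1{n\overline W}\sum_j(\wW_j-W_j)\left\{\ind(y_j\le t)-\wF_{\ipw}(t)\right\}.$$

For the rate, we may assume that $s\le1$. Note that $\esp W^{1+s}=\esp\,\pi(\bx)^{-s}<\infty$, and let $M=(n/L)^{1/(1+s)}$. Since $(W-M)_+\le M^{-s}W^{1+s}$, truncating the weights at $M$ changes $\widetilde F$ and its expectation by $O(M^{-s})$, uniformly and almost surely. The truncated summands are bounded by $M$ and have variance at most $CM^{1-s}$. By Bernstein's inequality, their average deviates from its mean by more than $CM^{-s}$ with probability at most $n^{-3}$. Apply this at the points $F^{-1}(l/n)$, $1\le l<n$, and at $+\infty$. The Borel--Cantelli lemma and monotonicity yield $\|\widetilde F-F\|_\infty=O(M^{-s})$, and this also bounds $|\overline W-1|$.

b) We use Scheff\'e's argument. Write
$$\Delta=\frac1n\sum_j(\wW_j-W_j)+\frac2n\sum_j(W_j-\wW_j)_+\,.$$
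The upper limit of the first term is at most $0$. For $M\ge1$, the map $t\mapsto\min(1/t,M)$ is bounded by $M$ and is $M^2$--Lipschitz on $(0,\infty)$. Hence
$$(W_j-\wW_j)_+\le(W_j-M)_++M^2\delta_j\min\{1,|\wpi(\bx_j)-\pi(\bx_j)|\}\,.$$
Thus $\limsup\Delta\le2\,\esp(W-M)_+$, which tends to $0$ as $M\to\infty$.

c) Model \eqref{reg} and the missing at random condition make $\epsilon$ independent of $\delta$. Let $F^\star$ be defined as $\wF_{\conv}$, with $\mu$ in place of $\wmu$. The Glivenko--Cantelli theorem, applied to each factor of this convolution, gives $\|F^\star-F\|_\infty\to0$. Fix $\eta>0$. By \ref{A3}, only $o(n)$ indices have $|\wmu(\bx_j)-\mu(\bx_j)|>\eta$, so the pairs $(j,l)$ that contain such an index have total mass $o(1)$. For every other pair, the corresponding atoms of $\wF_{\conv}$ and $F^\star$ differ by at most $2\eta$. Therefore $\limsup\|\wF_{\conv}-F\|_\infty\le\sup_t\{F(t+2\eta)-F(t)\}$, which tends to $0$ with $\eta$. \fin

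\medskip
The following deterministic lemma transfers bounds from distribution functions to curves.

\noi\textbf{Lemma A.1.} {\slshape Let $\wROC$ be any of the three estimators, built from $\wF_D$ and $\wF_H$, and let $e_i=\|\wF_i-F_i\|_\infty$. Then
$$\sup_{(0,1)}|\wROC-\ROC|\le e_D+\Omega(e_H+\bar h)\,,\qquad \int_0^1|\wROC-\ROC|\le e_D+2(e_H+\bar h)\,.$$}

\noi\textsc{Proof.} For $p\in\real$, let $G(p)$ be the mass that $\wF_D$ gives to the half--line $\{\wF_H\ge1-p\}$, which may be empty or equal to $\real$. This set lies between the two sets $\{F_H\ge1-p\pm e_H\}$. Hence
$$\ROC(p-e_H)-e_D\le G(p)\le\ROC(p+e_H)+e_D\,.$$
As $F_D$ is continuous, the same bounds hold for the mass of the interior of the half--line, which is the unsmoothed estimator. The smoothed estimator equals $\int G(p-th(p))K(t)\,dt$. In all cases, then, $\wROC(p)$ lies between $\ROC(p-b)-e_D$ and $\ROC(p+b)+e_D$, where $b=e_H+\bar h$. Both claims follow, the second because $\int_\real\{\ROC(p+b)-\ROC(p-b)\}\,dp=2b$. \fin

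\noi\textsc{Proof of Theorem 3.1.} Combine Proposition 3.1 with Lemma A.1. \fin

\medskip
The proof of Proposition 3.2 requires three more lemmas. The first bounds sums of maximized likelihoods, known as Shtarkov sums. Its part a) is the hyperplane arrangement bound of Chardon \textsl{et al.} (2026), with offsets allowed. Part b) combines that argument with the sampling method of Clarkson and Shor (1989). It also uses the upper bound theorem of McMullen (1970), in the following form: a polyhedron defined by $N$ inequalities in $\real^k$ has at most $C_k(N+1)^{\lfloor k/2\rfloor}$ vertices.

\noi\textbf{Lemma A.2.} {\slshape Let $\eta_1,\dots,\eta_N$ be affine functions on $\real^k$. Let $P_t$ be the product law on $\{0,1\}^N$ with success probabilities $\Lambda(\eta_l(t))$, and write $|\omega|=\sum_l\omega_l$. Then
\begin{itemize}
\item[a)] $\sum_\omega\sup_tP_t(\omega)\le(N+1)^k$;
\item[b)] $\sum_{|\omega|\le M}\sup_tP_t(\omega)\le C_k(M+2)^k(N+1)^{\lfloor k/2\rfloor}$ for every integer $M\ge0$.
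\end{itemize}}

\noi\textsc{Proof.} Passing to a quotient space, we may assume that the linear parts of the $\eta_l$ have rank $k$. The case $k=0$ is trivial. Let $\xi_1,\dots,\xi_N$ be independent with distribution function $\Lambda$. The pattern $(\ind\{\xi_l<\eta_l(t)\})_l$ has law $P_t$. It is constant on each open cell of the arrangement of the hyperplanes $\{\eta_l=\xi_l\}$, and a fixed $t$ lies almost surely in an open cell. Therefore
$$\sup_tP_t(\omega)\le\prob(\omega\mbox{ is the pattern of an open cell})\,.$$
There are at most $\sum_{j\le k}\binom Nj\le(N+1)^k$ open cells, which proves a).

For b), we count the cells whose pattern has at most $M$ ones. The closure of each cell has a vertex. Almost surely, each vertex lies on exactly $k$ hyperplanes and is adjacent to $2^k$ cells. A vertex of a cell being counted violates at most $M$ of the inequalities $\eta_l\le\xi_l$. Keep each inequality independently with probability $1/(M+2)$. Such a vertex is a vertex of the resulting polyhedron whenever its $k$ defining inequalities are kept and the violated ones are dropped. This has probability at least $e^{-1}(M+2)^{-k}$. Taking expectations in the upper bound theorem, we find that there are at most $C_k(M+2)^k(N+1)^{\lfloor k/2\rfloor}$ such vertices. \fin

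\medskip
From now on \ref{A5} holds. Let $q=d+1$, let $\theta_0$ be the true parameter, and write $\bu=\theta-\theta_0$, $\pi_\theta(\bx)=\Lambda(\theta\tr\bz)$ and $\psi(t)=\log(1+e^t)$. The \textsl{rare outcome} at $\bx$ is $\delta=1$ if $\pi(\bx)\le1/2$, and $\delta=0$ otherwise. Its probability under $\theta$ is denoted by $\nu_\theta(\bx)$, and $\nu=\nu_{\theta_0}=\min(\pi,1-\pi)$. Let $Q_l(\theta)$ be the likelihood ratio of $\theta$ to $\theta_0$ for $\delta_l$ given $\bx_l$.

The squared Hellinger distance $g_\theta=1-\sqrt{\pi\pi_\theta}-\sqrt{(1-\pi)(1-\pi_\theta)}$ satisfies $2g_\theta\ge(\sqrt{\nu_\theta}-\sqrt\nu)^2$. The function $\sqrt\Lambda$ is increasing, and its derivative $\sqrt\Lambda(1-\Lambda)/2$ is at least $c\sqrt\nu$ within distance $1$ of $-|\theta_0\tr\bz|$. Consequently,
\begin{equation}\label{hell}
\nu\,\min\{1,(\bu\tr\bz)^2\}\le Cg_\theta\,,\qquad \nu_\theta\le2\nu+4g_\theta\,.
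\end{equation}

\noi\textbf{Lemma A.3.} {\slshape There is a constant $C_1$ such that $\Theta_n=\{\theta:\esp g_\theta(\bx)\le C_1L/n\}$ has the following properties.
\begin{itemize}
\item[a)] For large $n$, $\Theta_n$ is a compact neighbourhood of $\theta_0$ on which $\|\bu\|\le C\sqrt{L/n}$.
\item[b)] For large $n$, with probability at least $1-n^{-q}$, $\sup_{\theta\in\Theta_n}\sum_{l\le2n}g_\theta(\bx_l)\le CL$.
\item[c)] Almost surely, for all large $n$ and all $m\ge n$, the estimator $\wth$ based on $m$ observations exists, lies in $\Theta_n$, and gives weights with $\sum_{j\le m}\wW_j\le m^{q+3}$.
\end{itemize}}

\noi\textsc{Proof.} The map $\theta\mapsto\esp g_\theta(\bx)$ is continuous and vanishes at $\theta_0$. By \eqref{hell}, it is at least
$$c\,\min(1,\|\bu\|^2)\inf_{\|\bv\|=1}\esp\left[\nu(\bx)\min\{1,(\bv\tr\bz)^2\}\right].$$
The infimum is positive by \ref{A5} and compactness. This proves a) for any $C_1$.

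We use the following inequality of Haussler (1992). If $\mathcal G$ is a suitably measurable class of $[0,1]$--valued functions with finite pseudo--dimension, and $\esp_m$ denotes the average over $m$ independent observations, then for $0<t<1$,
$$\prob\left\{|\esp_mg-\esp g|>(t+\esp_mg+\esp g)/3\mbox{ for some }g\in\mathcal G\right\}\le Ct^{-C}e^{-mt/C}\,.$$
The class $\{g_\theta\}$ is continuous in $\theta$, which ensures measurability. For fixed $\bx$ and $t$, the inequality $g_\theta(\bx)\le t$ says that $\theta\tr\bz$ lies in an interval. So $N$ pairs $(\bx,t)$ produce $O(N^q)$ patterns, and the pseudo--dimension is finite. Taking $t$ to be a large multiple of $\log m/m$, we get, with probability at least $1-m^{-q}$ and for all $\theta$,
\begin{equation}\label{ratio}
\esp_mg_\theta\le2\,\esp g_\theta+C\,\frac{\log m}m\,,\qquad \esp g_\theta\le2\,\esp_mg_\theta+C\,\frac{\log m}m\,.
\end{equation}
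This proves b) for any $C_1$.

For c), condition on the covariates and let $P_\theta$ be the law of $(\delta_1,\dots,\delta_m)$. The logistic form gives
$$\sqrt{P_\theta(\omega)P_{\theta_0}(\omega)}=P_{(\theta+\theta_0)/2}(\omega)\prod_{l\le m}\{1-g_\theta(\bx_l)\}\,.$$
Suppose that some $\theta$ has $P_\theta(\omega)\ge P_{\theta_0}(\omega)$ and $\sum_lg_\theta(\bx_l)>(q+2)\log(m+1)$. Then $P_{\theta_0}(\omega)\le(m+1)^{-q-2}\sup_{\theta'}P_{\theta'}(\omega)$. By Lemma A.2a), these $\omega$ have total probability at most $(m+1)^{-2}$. Now use \eqref{ratio}, the fact that $q\ge2$, and the Borel--Cantelli lemma. For a suitable $C_1$, the closed set $\{\theta:\prod_{l\le m}Q_l(\theta)\ge1\}$ is eventually contained in $\Theta_m\subset\Theta_n$. So $\wth$ exists and lies in $\Theta_n$.

Finally, $\wW_j=W_j/Q_j(\wth)$ and $\prod_{l\le m}Q_l(\wth)\ge1$, whence
\begin{equation}\label{loo}
\wW_j\le W_j\prod_{l\le m,\;l\ne j}Q_l(\wth)\,.
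\end{equation}
Replace the product by its supremum over $\theta$. By independence and Lemma A.2a), the sum over $j$ of the resulting bounds has expectation at most $m^{q+1}$. Markov's inequality and the Borel--Cantelli lemma give the last claim. \fin

\medskip
Choose $\bu_1,\dots,\bu_q\in\Theta_n-\theta_0$ so as to maximize $|\det(\bu_1,\dots,\bu_q)|$, as in the classical construction of an Auerbach basis. By Cramer's rule,
\begin{equation}\label{box}
\Theta_n\subset\left\{\theta_0+\textstyle\sum_{i=1}^qc_i\bu_i:\ \max_i|c_i|\le1\right\}.
\end{equation}
Define the non--random function and set
$$\gamma_n(\bx)=\min\{1,\max_i|\bu_i\tr\bz|\}\,,\qquad B_n=\{\bx:\gamma_n(\bx)=1\}\,,$$
and let $\beta_n=\prob(\bx\in B_n)$. Put $Q_l^\circ=Q_l$ if $|\theta_0\tr\bz_l|\le3L$, and $Q_l^\circ=1$ otherwise. For a point $\bz_*$, the parameters that may inflate its weight form the set
$$\Theta_n(\bz_*)=\left\{\theta\in\Theta_n:\ \bu\tr\bz_*\le-1\,,\ -L^2\le\theta\tr\bz_*\le0\right\}.$$
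A supremum over the empty set is taken to be $0$. The next lemma is where $\kappa$ appears. Its proof shows that $\Theta_n(\bz_*)$ has effectively dimension $d-2$.

\noi\textbf{Lemma A.4.} {\slshape For large $n$, uniformly in $\bz_*$,
$$\esp\sup_{\theta\in\Theta_n(\bz_*)}\prod_{l=1}^{2n-1}Q_l^\circ(\theta)\le L^C(1+n\beta_n)^{\kappa-1}\,.$$}

\noi\textsc{Proof.} Condition on the covariates and code the rare outcome as $1$. For an index set $J$, let $P_\theta$ be the law of the outcomes indexed by $J$, and let
$$S(J)=\sum_{\omega\in\{0,1\}^J}\ \sup_{\theta\in\Theta_n(\bz_*)}P_\theta(\omega)\,.$$
The conditional expectation to be bounded is $S(J)$ for $J=\{l<2n:|\theta_0\tr\bz_l|\le3L\}$. By Lemma A.2a), it never exceeds $(2n)^q$. The complement of the event in Lemma A.3b) thus contributes at most $2^q$, and we work on that event.

Split $J$ into $J_0=\{l\in J:\bx_l\notin B_n\}$ and $J_1=J\setminus J_0$, and let $N=\#J_1$. Clearly $S(J)\le S(J_0)S(J_1)$. As $N$ is bounded by a binomial variable with parameters $2n$ and $\beta_n$, we have $\esp(N+1)^{\kappa-1}\le C(1+n\beta_n)^{\kappa-1}$. So it is enough to show that
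\begin{equation}\label{two}
S(J_0)\le L^C\,,\qquad S(J_1)\le L^C(N+1)^{\kappa-1}\,.
\end{equation}

\textsl{Step 1: the indices in $J_0$.} By \eqref{hell}, $\sum_{J_0}\nu(\bx_l)(\bu_i\tr\bz_l)^2\le CL$ for each $i$. For $l\in J_0$, throughout the parallelepiped in \eqref{box}, we have $|\bu\tr\bz_l|\le q$ and hence $\psi''(\theta\tr\bz_l)\le e^q\nu(\bx_l)$. Cut the parallelepiped into at most $CL^{q/2}$ smaller ones, on each of which every $c_i$ varies by at most $L^{-1/2}$. Let $\vartheta_1,\dots,\vartheta_{2^q}$ be the vertices of one piece, and let $U(\omega)$ be the gradient of $\log P_\theta(\omega)$ at $\vartheta_1$. By concavity, on that piece,
$$P_\theta(\omega)\le P_{\vartheta_1}(\omega)\sum_j\exp\{(\vartheta_j-\vartheta_1)\tr U(\omega)\}\,.$$
The sum over $\omega$ of the $j$-th term equals
$$\exp\sum_{l\in J_0}\left\{\psi(\vartheta_j\tr\bz_l)-\psi(\vartheta_1\tr\bz_l)-\psi'(\vartheta_1\tr\bz_l)(\vartheta_j-\vartheta_1)\tr\bz_l\right\}.$$
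The exponent is at most $C\sum_{J_0}\nu(\bx_l)\{(\vartheta_j-\vartheta_1)\tr\bz_l\}^2\le C$. Thus $S(J_0)\le CL^{q/2}$.

\textsl{Step 2: patterns on $J_1$ with many rare outcomes.} On $B_n$, \eqref{hell} gives $\nu\le C\sum_ig_{\theta_0+\bu_i}$. Using the second inequality in \eqref{hell} as well, we obtain
$$\sum_{l\in J_1}\nu_\theta(\bx_l)\le CL\qquad\mbox{for all }\theta\in\Theta_n\,.$$
If all the slopes in $\theta_0$ vanish, then $\nu$ is constant, $N\le CL$, and \eqref{two} follows from Lemma A.2a). Assume from now on that they do not.

Let $P'_\theta$ be the law obtained by adding $\log2$ to every log--odds. Then $2^{|\omega|}P_\theta(\omega)=P'_\theta(\omega)\prod_{J_1}\{1+\nu_\theta(\bx_l)\}$. By Lemma A.2a), the patterns with $|\omega|>M$ contribute at most $2^{-M}e^{CL}(2n)^q$ to $S(J_1)$. Fix an integer $M=O(L)$ for which this is at most $1$.

\textsl{Step 3: reduction to dimension $d-2$.} Let $\be=(1,0,\dots,0)\tr\in\real^q$, and let $\mathcal V$ be the orthogonal complement of $\{\be,\theta_0\}$, which has dimension $d-1$. For $\theta\in\Theta_n(\bz_*)$, write
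$$\bu=a_1\be+a_2\theta_0+\bv\,,\qquad \bv\in\mathcal V\,,\qquad |a_1|+|a_2|\le C\sqrt{L/n}\,.$$
Put $t=-\bu\tr\bz_*\ge1$ and $A=\max(1,\theta_0\tr\bz_*)$. Since $t-L^2\le\theta_0\tr\bz_*\le t$, we have $A\le t\le2L^2A$ and $|\theta_0\tr\bz_*|\le L^2t$. It follows that $|a_1+a_2\theta_0\tr\bz_*|\le t/2$, and so
$$A/2\le-\bv\tr\bz_*\le3L^2A\,.$$
In particular, $\Theta_n(\bz_*)$ is empty if $\bz_*\perp\mathcal V$, as always happens when $d=1$. Otherwise, choose $0\le\xi\le L^{-7}$ such that
$$-(1+\xi)\bv\tr\bz_*=(A/2)(1+L^{-7})^j\qquad\mbox{for an integer }0\le j\le L^8\,.$$
The point $\widetilde\theta=\theta_0+(1+\xi)\bv$ then lies in one of at most $L^8+1$ affine subspaces of dimension $d-2$, and this family of subspaces does not depend on $\theta$. For $l\in J_1$, the bound $|\theta_0\tr\bz_l|\le3L$ gives
\begin{equation}\label{move}
|(\widetilde\theta-\theta)\tr\bz_l|\le L^{-7}\left(|\theta\tr\bz_l|+4L\right).
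\end{equation}

We claim that, for every $\omega$,
\begin{equation}\label{compare}
P_\theta(\omega)\le e^{-L^3}+e\,P_{\widetilde\theta}(\omega)\,.
\end{equation}
Write $-\log P_\theta(\omega)=\sum_{J_1}\psi(t_l)$, where $t_l=\pm\theta\tr\bz_l$, and define $\widetilde t_l$ from $\widetilde\theta$ with the same signs. We may assume that $\sum\psi(t_l)\le L^3$, so every $t_l\le L^3$. If $|t_l|\le L^3$, then \eqref{move} and the inequality $\psi'\le\psi$ give $\psi(\widetilde t_l)\le\exp(2L^{-4})\psi(t_l)$. If $t_l<-L^3$, then $\widetilde t_l\le-L^3/2$. Hence
$$\sum\psi(\widetilde t_l)-\sum\psi(t_l)\le\{\exp(2L^{-4})-1\}L^3+2ne^{-L^3/2}\le1\,,$$
which proves \eqref{compare}.

There are at most $(2n)^M\le e^{L^3}$ patterns with $|\omega|\le M$. Take the supremum in \eqref{compare}, sum over these patterns, and apply Lemma A.2b) on each subspace. Together with Step 2, this gives
$$S(J_1)\le2+CL^8(M+2)^{d-2}(N+1)^{\lfloor(d-2)/2\rfloor}\,.$$
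Since $\lfloor(d-2)/2\rfloor=\kappa-1$ for $d\ge2$, \eqref{two} is proved. \fin

\noi\textsc{Proof of Proposition 3.2.} We first show that $\esp\gamma_n^{2\alpha}\le C(L/n)^\alpha$. By \eqref{hell}, $\esp(\nu\gamma_n^2)\le CL/n$. Under \ref{A6}, the claim follows from H\"older's inequality,
$$\esp\gamma_n^{2\alpha}\le\{\esp(\nu\gamma_n^2)\}^\alpha\,(\esp\,\nu^{-s})^{1-\alpha}\,.$$
Under \ref{A7}, it follows from $\gamma_n\le C\sqrt{L/n}\,\|\bz\|$. Using $\gamma_n\le1$ if $2\alpha\le1$, and Jensen's inequality otherwise, we deduce that
\begin{equation}\label{gamma}
\beta_n\le C(L/n)^\alpha\,,\qquad \esp\gamma_n\le C(L/n)^{\min(\alpha,1/2)}\,.
\end{equation}

Let $n$ run through the powers of $2$, and consider the fit based on $m$ observations, where $n\le m\le2n$. The probability that some $l\le2n$ with $|\theta_0\tr\bz_l|>3L$ has its rare outcome is at most $2n^{-2}$. Almost surely, then, for large $n$ all these indices have $Q_l\le1+n^{-3}$. So $Q_l$ may be replaced by $Q_l^\circ$ in \eqref{loo} at the cost of a factor $2$. By Lemma A.3c), we also have $\wth\in\Theta_n$, and $\wth\tr\bz_j\ge-L^2$ for every $j\le m$ with $\delta_j=1$. For such a $j$ there are three cases.
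\begin{itemize}
\item If $\bx_j\notin B_n$, then $|(\wth-\theta_0)\tr\bz_j|\le q\gamma_n(\bx_j)$ by \eqref{box}. Since $1/\pi_\theta=1+e^{-\theta\tr\bz}$, we get $|\wW_j-W_j|\le CW_j\gamma_n(\bx_j)$.
\item If $\bx_j\in B_n$ and $\wth\notin\Theta_n(\bz_j)$, then $(\wth-\theta_0)\tr\bz_j>-1$ or $\wth\tr\bz_j>0$. Either way $\wW_j\le eW_j$, and the same bound holds.
\item If $\bx_j\in B_n$ and $\wth\in\Theta_n(\bz_j)$, then $0\le\wW_j-W_j\le\wW_j$, and we use \eqref{loo}.
\end{itemize}
Altogether,
\begin{equation}\label{split}
\sum_{j\le m}|\wW_j-W_j|\le C\sum_{j\le2n}W_j\gamma_n(\bx_j)+2T_m\,,
\end{equation}
where
$$T_m=\sum_{j\le m}W_j\,\ind(\bx_j\in B_n)\sup_{\theta\in\Theta_n(\bz_j)}\ \prod_{l\le m,\;l\ne j}Q_l^\circ(\theta)\,.$$

Fix $n$. For every $\theta$, the factor $Q_{m+1}^\circ(\theta)$ has mean $1$ and is independent of the first $m$ observations. Hence the conditional expectation of each supremum at time $m+1$ is at least its value at time $m$. The new summand is non--negative, so $(T_m)$ is a non--negative submartingale. Since $\esp(W_j\mid\bx_j)=1$, Lemma A.4 gives
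$$\esp T_{2n}\le2n\beta_nL^C(1+n\beta_n)^{\kappa-1}\,.$$
Apply Markov's inequality to the first sum on the right of \eqref{split}, at $L^2$ times its mean $2n\,\esp\gamma_n$. Apply Doob's inequality to $\max_{m\le2n}T_m$, at the level $L^2\esp T_{2n}$. The exceptional probabilities add up to at most $2L^{-2}$, which is summable over the powers of $2$. By \eqref{gamma}, almost surely for large $n$ and all $n\le m\le2n$,
$$\frac1m\sum_{j\le m}|\wW_j-W_j|\le L^C\left\{n^{-\min(\alpha,1/2)}+n^{\kappa(1-\alpha)-1}\right\}.$$
As $\alpha\ge1-\kappa(1-\alpha)$, the result follows. \fin

\noi\textsc{Proof of Theorem 3.2.} Condition \ref{A5} implies \ref{A1}, and \ref{A6} implies that $\esp\,\pi(\bx)^{-s}<\infty$. The number $1-\kappa(1-\alpha)$ equals $1-\kappa/(1+s)\le s/(1+s)$ under \ref{A6}, and equals $1-\kappa(1-r/2)$ under \ref{A7}. It is positive in the stated ranges of $s$ and $r$. All three parts now follow from Proposition 3.2, Proposition 3.1a) and Lemma A.1. \fin

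\medskip
In the last proof, some atoms $\bw$ let the fit gain about $(\kappa-1)\log N$ in log--likelihood. They are a trigonometric variant of the Vandermonde designs of Chardon \textsl{et al.} (2026). We add atoms $\ba$ that make this gain available only if almost the same amount is lost at an atom $\bv$. That loss is what inflates the weight at $\bv$.

\noi\textsc{Proof of Theorem 3.3.} In both populations, take $\pi(\bx)=\Lambda(x^{(1)})$, where $x^{(1)}$ is the first covariate. Let $\bx_H$ be uniform on $[-1,1]^d$. Then $\|\wF_{H,\ipw}-F_H\|_\infty\to0$ almost surely, by Propositions 3.1 and 3.2. We now construct the law of $\bx_D$. Put $k=\kappa-1$.

\textsl{Step 1: the construction.} For a large integer $N$, set
$$\lambda=\log N\,,\qquad n=\lceil\lambda N^{1+s}\rceil\,,\qquad R=\lambda^2N^2\sqrt n\,.$$
Take $\lambda_0=\lambda$ for part a) and $\lambda_0=0$ for part b). If $k\ge1$, then $2k+1\le d-1$, so there are orthonormal vectors $\be_0,\dots,\be_{2k}$ in $\real^{d-1}$. Let $\phi_1,\dots,\phi_N$ be equally spaced angles on the circle, and let $\zeta=(1+\lambda^{-1/2})/k$. For $1\le b\le k$ and $1\le t\le N$, define
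$$\bw_{b,t}=\be_0+\be_{2b-1}\cos\phi_t+\be_{2b}\sin\phi_t\,,\qquad \bv=\frac{\be_0}{\zeta(N^2-1)}\,,\qquad \ba_{b,t}=\lambda(\bw_{b,t}+\zeta\bv)\,.$$
If $k=0$, there are no vectors $\bw$ or $\ba$, and $\bv=0$. The \textsl{layer} with parameter $N$ consists of
\begin{itemize}
\item the atoms $(\lambda,-R\bw_{b,t})$ and $(\lambda,-R\ba_{b,t})$, each of mass $1/n$, where the rare outcome is $\delta=0$;
\item the atom $(-\lambda_0,R\bv)$, of mass $(1+e^{\lambda_0})/n$, where the rare outcome is $\delta=1$.
\end{itemize}
We refer to the atoms by their vectors. The layer has mass at most $CN^{-s}/\lambda$. It contributes at most $C/\lambda$ to the expectation in \ref{A6}, and at most $C\lambda^CN^{r(s+5)/2-s}$ to that in \ref{A7}.

Use one layer for each term of a sequence $N_1<N_2<\cdots$, and spread the remaining mass uniformly on $[-1,1]^d$. Let the sequence grow so fast that the layers have total mass at most $1/2$ and, for the $i$-th layer with its own $\lambda$ and $n$,
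\begin{itemize}
\item $\lambda\ge2^i$;
\item $\|\bz\|\le\lambda$ on the cube and on all earlier layers;
\item the later layers have total mass at most $1/(in)$.
\end{itemize}
Then \ref{A4} to \ref{A6} hold, and so does \ref{A7} for $r<2s/(s+5)$. When $\lambda_0=0$, we also have $\pi\ge\Lambda(-1)$ on the support. In the rest of the proof, the sample size is the $n$ of the $i$-th layer, and $i\to\infty$.

\textsl{Step 2: an event of positive probability.} Let $\mathcal E$ be the event that no observation comes from a later layer and that, in the current layer,
\begin{itemize}
\item for each $b$, exactly one rare outcome occurs on the atoms $\bw_{b,1},\dots,\bw_{b,N}$, say at $\bw_{b,t_b}$;
\item exactly one rare outcome occurs at $\bv$, and none occurs on the atoms $\ba$;
\item each $\ba_{b,t_b}$ is sampled at least once.
\end{itemize}
The counts of rare outcomes in these $k+2$ groups converge jointly to independent Poisson variables. The mean is $k$ for the atoms $\ba$ and $1$ for each other group. Given the observations with a rare outcome in the layer, the others are independent and fall on each atom $\bw$ or $\ba$ with probability $(1+o(1))/n$. Hence
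$$\prob(\mathcal E)\to e^{-2k-1}(1-e^{-1})^k>0\,,$$
and, given $\mathcal E$, each $\bw_{b,t_b}$ is sampled $O_\prob(1)$ times. Steps 3 and 4 are conditional on $\mathcal E$. Bounds in probability remain valid under this conditioning.

\textsl{Step 3: the likelihood.} Split the log--likelihood ratio as $\ell_0+\ell_1$, where $\ell_1$ comes from the current layer. For the other observations, let $U=\sum(\delta_j-\pi(\bx_j))\bz_j$ and $I=\sum\pi(\bx_j)\{1-\pi(\bx_j)\}\bz_j\bz_j\tr$. These observations have $\|\bz_j\|\le\lambda$, and $\lambda\|\wth-\theta_0\|\to0$ by Lemma A.3. With $\widehat\bu=\wth-\theta_0$, Taylor's formula gives, with probability tending to $1$,
$$\ell_0(\wth)\le\widehat\bu\tr U-\widehat\bu\tr I\,\widehat\bu/4\le U\tr I^{-1}U\,.$$
The unconditional mean of the last quantity, defined with a generalized inverse if necessary, is at most $q$. Moreover, $\|U\|=O_\prob(\lambda\sqrt n)$ and $\ell_0(\theta)\ge-\|\bu\|\|U\|-n\lambda^2\|\bu\|^2/8$. Therefore
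\begin{equation}\label{bulk}
\ell_0(\wth)\le O_\prob(1)\,,\qquad \inf_{\|\bu\|\le C/(\lambda\sqrt n)}\ell_0(\theta)\ge-O_\prob(1)\,.
\end{equation}

Write $\bu=(u_0,u_1,\bu_{(2)}\tr)\tr$ with $\bu_{(2)}\in\real^{d-1}$, and let $f(\bw)=R\,\bu_{(2)}\tr\bw$. For an observation $l$ in the layer, the true log--odds of the rare outcome is $-\lambda'_l$, where $\lambda'_l$ is $\lambda$ or $\lambda_0$. Under $\theta$, it is shifted by an amount $\sigma_l$ that differs by at most $|u_0|+\lambda|u_1|$ from the value of $f$ at the vector of the atom. We have
\begin{equation}\label{layer}
\ell_1(\theta)=\sum_{l\ \mathrm{rare}}\sigma_l-\sum_l\psi(\sigma_l-\lambda'_l)+\sum_l\psi(-\lambda'_l)\,.
\end{equation}
There are $O_\prob(N)$ observations on the atoms $\bw$ and $\ba$, and $O_\prob(e^{\lambda_0})$ at $\bv$. The last sum is therefore $O_\prob(1)$.

Suppose that $k\ge1$. Define $\theta^\star$ by $u_0=u_1=0$ and by the functional $f^\star$ that vanishes on the orthogonal complement of $\be_0,\dots,\be_{2k}$ and satisfies
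$$f^\star(\be_0)=\lambda(1-N^2)\,,\qquad f^\star(\be_{2b-1})=\lambda N^2\cos\phi_{t_b}\,,\qquad f^\star(\be_{2b})=\lambda N^2\sin\phi_{t_b}\,.$$
Then $\|\theta^\star-\theta_0\|\le C/(\lambda\sqrt n)$, and
$$f^\star(\bw_{b,t})=\lambda-\lambda N^2\{1-\cos(\phi_t-\phi_{t_b})\}\,.$$
This equals $\lambda$ for $t=t_b$. It is negative for $t\ne t_b$, because the expression in braces is then at least $8/N^2$. Also, $f^\star(\bv)=-\lambda/\zeta$ and $f^\star(\ba_{b,t})\le0$. Thus only the $O_\prob(1)$ observations at the $\bw_{b,t_b}$ have a positive shift, and each contributes $\log2$ to the second sum in \eqref{layer}. Since $k\zeta-1=\lambda^{-1/2}$,
\begin{equation}\label{lower}
\ell_1(\theta^\star)\ge k\lambda-\lambda/\zeta-O_\prob(1)=\lambda^{-1/2}\,\lambda/\zeta-O_\prob(1)\,.
\end{equation}

Now let $\widehat f$ correspond to $\wth$, and put $S=-\widehat f(\bv)$ and $Y_b=\widehat f(\bw_{b,t_b})-\zeta S$. Then $\widehat f(\ba_{b,t_b})=\lambda Y_b$. With probability tending to $1$, each shift is within $1$ of the corresponding value of $\widehat f$. Select one observation at each $\ba_{b,t_b}$. Let $\Psi\ge0$ be the sum of $\psi(\sigma_l-\lambda)$, at $\wth$, over all other observations on the atoms $\bw$ and $\ba$. From \eqref{layer} and $\psi(t)\ge t_+$,
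$$\ell_1(\wth)\le(k\zeta-1)S+\sum_{b=1}^k\left\{Y_b-(\lambda Y_b-\lambda-1)_+\right\}-\Psi+O_\prob(1)\,.$$
Each term in braces is at most $2$. Since $\wth$ maximizes $\ell_0+\ell_1$, this inequality, \eqref{bulk} and \eqref{lower} imply that
\begin{equation}\label{key}
\lambda^{-1/2}\,(S-\lambda/\zeta)\ge\Psi-O_\prob(1)\,.
\end{equation}

\textsl{Step 4: the weights.} By \eqref{key}, $S\ge k\lambda-O_\prob(\sqrt\lambda)$. This also holds for $k=0$, with $S=0$. The complete case at $\bv$ has weight at least $\exp(\lambda_0+S-1)$. So, for every $\varepsilon>0$, with probability tending to $1$,
$$\max_j\wW_j\ge e^{\lambda_0}N^{k-\varepsilon/2}\,.$$
Lemma A.3c) bounds the same weight by $n^{q+3}$, so $S\le C\lambda$. For $k\ge1$, \eqref{key} then gives $\Psi=O_\prob(\sqrt\lambda)$. A complete case counted in $\Psi$ has weight $\exp\psi(\sigma_l-\lambda)\le e^\Psi$, and these weights add up to at most $O_\prob(N)e^\Psi=o_\prob(n)$. Outside the layer, $\wW_j\le eW_j$ for all $j$ with probability tending to $1$. Thus all the weights but $k+1$ add up to $O_\prob(n)$. Returning to unconditional probabilities, we conclude that
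\begin{equation}\label{tau}
\max_j\tau_{D,j}\ge c\,\min\left\{1,\;e^{\lambda_0}N^{k-\varepsilon/2}/n\right\}
\end{equation}
with probability bounded away from $0$, for a constant $c$ that does not depend on $\varepsilon$.

\textsl{Step 5: the area under the curve.} Integrating the definitions in Section 2.1 gives $\wAUC=\sum_j\tau_{D,j}\,G(y_{D,j})$. Here $G:\real\to[0,1]$ depends only on the healthy sample and satisfies
$$\|G-F_H\|_\infty\le\|\wF_{H,\ipw}-F_H\|_\infty+\bar h\to0\,.$$
Condition on the healthy sample and on all the pairs $(\bx_{D,j},\delta_{D,j})$. The variables $G(y_{D,j})$ are then independent and bounded by $1$, and their common variance tends to $1/12$. Hence $X=\wAUC-\AUC$ satisfies, conditionally and for large $n$,
$$\esp X^2\ge(\esp X)^2+\frac1{13}\sum_j\tau_{D,j}^2\,,\qquad \esp X^4\le8(\esp X)^4+24\Big(\sum_j\tau_{D,j}^2\Big)^2\le C(\esp X^2)^2\,.$$
By the Paley--Zygmund inequality, with conditional probability bounded away from $0$,
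$$X^2\ge\frac1{26}\sum_j\tau_{D,j}^2\ge\frac1{26}\max\left\{\frac1n\,,\ \max_j\tau_{D,j}^2\right\}.$$
It remains to insert \eqref{tau}, noting that $N=n^{1/(1+s)+o(1)}$. If $\lambda_0=\lambda$, then $e^{\lambda_0}N^{k-\varepsilon/2}/n\ge n^{\kappa/(1+s)-1-\varepsilon}$ for large $n$, which proves a). If $\lambda_0=0$ and $s<\kappa-2=k-1$, then $N^{k-\varepsilon/2}/n\to\infty$ for small $\varepsilon$, which proves b). \fin

\small
\section*{References}
\begin{description}
\item Bianco, A. M., Boente, G., Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez, A. (2022). Estimators for covariate-adjusted ROC curves with missing biomarkers values. arXiv:2201.06483. A journal version appeared in \textsl{Statistical Methods and Applications} (2023), \textbf{32}, 931-956. Theorem and condition numbers refer to the arXiv version.

\item Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

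\item Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \textsl{Discrete and Computational Geometry}, \textbf{4}, 387-421.

\item Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.

\item Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. \textsl{Information and Computation}, \textbf{100}, 78-150.

\item Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \textsl{Econometrica}, \textbf{78}, 2021-2042.

\item Li, S. and Ning, Y. (2015). Estimation of covariate-specific time-dependent ROC curves in the presence of missing biomarkers. \textsl{Biometrics}, \textbf{71}, 666-676.

\item Long, Q., Zhang, X. and Johnson, B. A. (2011). Robust estimation of area under ROC curve using auxiliary variables in the presence of missing biomarker values. \textsl{Biometrics}, \textbf{67}, 559-567.

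\item Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. \textsl{Journal of the American Statistical Association}, \textbf{115}, 1851-1860.

\item McMullen, P. (1970). The maximum numbers of faces of a convex polytope. \textsl{Mathematika}, \textbf{17}, 179-184.

\item Pulit, M. (2016). A new method of kernel--smoothing estimation of the ROC curve. \textsl{Metrika}, \textbf{79}, 603-634.
\end{description}

\end{document}
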